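# Asymmetric Embeddings of $l_2$ into $l_\infty$ via One Convexity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Indyk's theorem that a Gaussian linear map is a $(1+\epsilon)$-distortion asymmetric embedding of a product of $k$ Euclidean spaces into $l_\infty$. For $N_1\ge 3$ and $N_2\ge 1$, any number of rows per factor exceeding $\ln N_1\,(kN_2\ln N_1)^{1/\epsilon}$ suffices: a fixed nonzero vector is then contracted with probability at most $1/N_1$, and expanded by more than $1+\epsilon$ with probability less than $1/N_2$. The proof never estimates the normal tail. It only uses that the logarithm of the tail is concave.

We also give a short proof of Indyk's bound for dynamic $(c+\delta)$-approximate furthest neighbor in $l_2^d$, with constant success probability per query and non-adaptive operations.

## 1 Introduction

A randomized embedding used for nearest neighbor search has two unequal tasks. It must keep *all* the far points away from the query, but it needs to keep only *one* point close. So contraction must be very unlikely, while expansion may have constant probability. Indyk [Ind03] showed that such an *asymmetric* embedding maps a product of Euclidean spaces into $l_\infty$ of low dimension. This makes the $l_\infty$ data structure of [Ind98] available for these products. The same paper used Gaussian projections to search for furthest neighbors.

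Our main purpose is to simplify the proof of the embedding theorem (Theorem 3.1 in [Ind03] and here). We keep the random map unchanged and obtain the full statement, with an explicit dimension. For completeness we also reprove the furthest neighbor theorem (Theorem 4.1 in both papers). Table 1 compares the bounds.

| | [Ind03] | here |
|---|---|---|
| Rows per factor | $(k+N_2+\ln N_1+1/\epsilon)^{O(1/\epsilon)}$ | $\lfloor\ln N_1\,(kN_2\ln N_1)^{1/\epsilon}\rfloor+1$ |
| Time per operation | $O(dn^{1/c^2}\log^{1+(1-1/c^2)/2}n\,\log_{1+\delta}d\,\log\log_{1+\delta}d)$ | $O((d+\log n)\,n^{1/c^2}\sqrt{1+c/\delta})$ |

Table 1: The embedding ($N_1\ge3$, $N_2\ge1$) and $(c+\delta)$-approximate furthest neighbor (constant success probability, non-adaptive operations).

The proof in [Ind03] begins with upper and lower estimates for the normal tail. From these it derives two thresholds for a maximum of normal variables, one for contraction and one for expansion. It then bounds the ratio of the thresholds by a calculation with iterated logarithms and auxiliary constants. A recent exposition of the version for $n$ points, which has polynomial dimension, appears in [PSW26, Lemma 4.4]. Other randomized embeddings into $l_\infty$ have very short analyses based on max-stable variables [BG15], [AIR18, Section 6.1.2]. Those maps rescale coordinates, and are not the $(1+\epsilon)$-distortion map considered here.

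For furthest neighbor, Pagh, Silvestri, Sivertsen and Skala [PSSS15] replaced Indyk's binary search by a single merge of sorted lists, and obtained approximation exactly $c$. We use their query procedure and the counting argument of [Ind03, PSSS15]. Only the choice of parameters and the probability calculation differ. Faster algorithms are now known for dynamic diameter with $1<c<\sqrt2$ [HM26].

**Our techniques.** Let $Q(t)$ be the probability that a standard normal variable exceeds $t$ in absolute value. We use a single threshold $T$ and never compute it. It is *defined* as the quantile that makes the contraction bound hold. To control expansion we need to know only how $Q((1+\epsilon)T)$ compares with $Q(T)$, and convexity gives
$$Q((1+\epsilon)T)\le Q(T)^{1+\epsilon}.$$
The extra factor $Q(T)^\epsilon$ pays for a union bound over all coordinates, which completes the proof. Both tail estimates, the second threshold and the ratio calculation disappear.

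The inequality is classical. In reliability theory it says that an increasing failure rate implies an increasing failure rate average [BP75]. Boucheron and Thomas [BT12] used the increasing failure rate to study concentration of Gaussian maxima. Our contribution is the observation that this inequality, applied at one quantile, is all that Indyk's theorem requires. We include its proof.

For furthest neighbor we use the familiar polar representation of a normal variable. It gives an explicit threshold and makes each of the two required probabilities a one-line computation.

## 2 Preliminaries

**Notation.** The product $L$ of $l_2^{d_1},\ldots,l_2^{d_k}$ consists of the tuples $p=(p_1,\ldots,p_k)$, with norm $|p|_L=\max_i|p_i|_2$.

**Probability.** Let $g$ be an $N(0,1)$ variable, and let $\varphi(t)=e^{-t^2/2}/\sqrt{2\pi}$ be its density. For $t\ge0$ put $Q(t)=\Pr[|g|>t]$. This function decreases continuously from $Q(0)=1$ to $0$. If $a$ is a vector of independent $N(0,1)$ entries, then $a\cdot x$ is distributed as $|x|_2\,g$.

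In Section 4 only, we use polar coordinates for a pair of independent normal variables. They give $g=R\cos\Theta$, where $R$ and $\Theta$ are independent, $\Theta$ is uniform on $(-\pi,\pi]$, and $\Pr[R\ge t]=e^{-t^2/2}$ for $t\ge0$.

## 3 The embedding of a product of Euclidean spaces

Let $A_1,\ldots,A_k$ be matrices of independent $N(0,1)$ entries, where $A_i$ has size $d\times d_i$. As in [Ind03], define $f:L\to l_\infty^{dk}$ by
$$f(p)=(A_1p_1,\ldots,A_kp_k).$$

**Theorem 3.1.** *Let $\epsilon>0$, $N_1\ge3$, $N_2\ge1$ and $\lambda=\ln N_1$. If $d>\lambda\,(kN_2\lambda)^{1/\epsilon}$, then there is $T>0$ such that for every nonzero $p\in L$:*

1. $\Pr\big[\,|f(p)|_\infty\le T|p|_L\,\big]\le 1/N_1$;
2. $\Pr\big[\,|f(p)|_\infty>(1+\epsilon)T|p|_L\,\big]<1/N_2$.

In the usual range $\epsilon\le1$, the least admissible $d$ is at most $(kN_2\lambda^2)^{1/\epsilon}+1=(k+N_2+\ln N_1)^{O(1/\epsilon)}$. Thus $N_2=2$ gives Theorem 3.1 of [Ind03], and general $N_2$ gives the extension stated there. For $N_1<3$, apply the theorem with $N_1=3$.

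The proof rests on the following lemma.

**Lemma 3.1.** *For $t\ge0$ and $c\ge1$ we have $Q(ct)\le Q(t)^c$.*

*Proof.* Let $h=-\ln Q$. Since $Q(t)=2\int_0^\infty\varphi(t+s)\,ds$ and $Q'(t)=-2\varphi(t)$,
$$\frac1{h'(t)}=\frac{Q(t)}{2\varphi(t)}=\int_0^\infty e^{-ts-s^2/2}\,ds .$$
The integral decreases in $t$, so $h$ is convex. As $h(0)=0$, it follows that $h(ct)\ge c\,h(t)$. ∎

*Proof (of Theorem 3.1).* Since $d>\lambda$, we can choose $T>0$ with $Q(T)=\lambda/d$. By scaling, assume $|p|_L=1$.

Some block has $|p_i|_2=1$, and the $d$ coordinates of $A_ip_i$ are then independent copies of $g$. Hence
$$\Pr\big[|f(p)|_\infty\le T\big]\le(1-\lambda/d)^d\le e^{-\lambda}=1/N_1 .$$

Each of the $kd$ coordinates of $f(p)$ is a centered normal variable with variance at most $1$. By the union bound, Lemma 3.1 and the assumption on $d$,
$$\Pr\big[|f(p)|_\infty>(1+\epsilon)T\big]\le kd\,(\lambda/d)^{1+\epsilon}=k\lambda\,(\lambda/d)^{\epsilon}<1/N_2 .\qquad∎$$

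**Application to near neighbor.** The reduction of [Ind03] applies unchanged. For $n$ data points in $L$, take $N_1=4n$, $N_2=2$ and $F=f/((1+\epsilon)T)$. Fix a query $q$, a data point $p$ with $|p-q|_L\le1$, and a factor $C\ge1$.

With probability more than $1/2$, we have $|F(p)-F(q)|_\infty\le1$. With probability at least $3/4$, every data point $p'$ with $|p'-q|_L>C(1+\epsilon)$ satisfies $|F(p')-F(q)|_\infty>C$. Both events hold with probability at least $1/4$. In that case any $C$-approximate near neighbor in $l_\infty^{dk}$ is a $C(1+\epsilon)$-approximate near neighbor in $L$.

## 4 Furthest neighbor

In this section $d$ is the dimension of the input. We maintain a set $P\subset l_2^d$ of at most $n$ points, $n\ge3$, under insertions and deletions. The sequence of operations is independent of our random choices, and real arithmetic has unit cost.

Fix $c\ge1$ and $\delta>0$, and let $C=c+\delta$. A query $q$ asks for a point of $P$ at distance at least $r/C$ from $q$, where $r=\max_{p\in P}|p-q|_2$. Put
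$$\theta=\arccos(c/C),\qquad l=\big\lceil 2\pi n^{1/c^2}/\theta\big\rceil .$$
Since $\delta/C=1-\cos\theta\le\theta^2/2$, we have $l=O(n^{1/c^2}\sqrt{1+c/\delta})$. If $l>n$, we simply scan $P$ on each query, so assume $l\le n$.

Draw independent vectors $a_1,\ldots,a_l$ with independent $N(0,1)$ entries. For each $i$, keep $P$ in a balanced search tree ordered by $a_i\cdot p$. Given a query $q$, the *score* of a pair $(p,i)$ is $a_i\cdot(p-q)$. The $i$-th tree is already ordered by score. So, as in [PSSS15], we can merge the trees with a heap and retrieve the $4l$ pairs of largest score (or all pairs, if there are fewer). We report the retrieved point that is furthest from $q$. Every operation takes $O(l(d+\log n))$ time.

For the analysis, assume $r>0$ and let $t=\sqrt{2\ln n}$. Call a point *bad* if its distance from $q$ is less than $r/C$. Call a pair *high* if its score is at least $rt/C$. Let $p^*$ be a point at distance $r$ from $q$.

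**Claim 1.** *If $p$ is bad, then $(p,i)$ is high with probability at most $1/n$.*

**Claim 2.** *The pair $(p^*,i)$ is high with probability at least $2/l$.*

We first deduce correctness. By Claim 1 and Markov's inequality, with probability at least $3/4$ there are fewer than $4l$ high pairs whose point is bad. By Claim 2 and independence, with probability at least $1-e^{-2}$ some pair $(p^*,i)$ is high.

Suppose both events hold. If $(p^*,i)$ is retrieved, the answer is correct. Otherwise all $4l$ retrieved pairs are high, so one of their points is not bad, and again the answer is correct. The success probability is therefore at least $3/4-e^{-2}>0.6$.

*Proof (of Claim 1).* The score is distributed as $|p-q|_2\,R\cos\Theta$. It can reach $rt/C$ only if $R\ge t$, which has probability $e^{-t^2/2}=1/n$. ∎

*Proof (of Claim 2).* The score is distributed as $rR\cos\Theta$. It is at least $r(t/c)\cos\theta=rt/C$ whenever $R\ge t/c$ and $|\Theta|\le\theta$. This event has probability $n^{-1/c^2}\theta/\pi\ge2/l$. ∎

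We have obtained the following.

**Theorem 4.1.** *Let $c\ge1$ and $\delta>0$. A set of at most $n$ points in $l_2^d$ can be maintained under insertions, deletions and $(c+\delta)$-approximate furthest neighbor queries in time*
$$O\big((d+\log n)\,n^{1/c^2}\sqrt{1+c/\delta}\big)$$
*per operation. For any fixed sequence of operations, each query is answered correctly with probability at least $0.6$.*

This implies the bound of [Ind03] in Table 1, where as usual each logarithmic factor is read as at least $1$. Indeed, we may assume $\delta\le1$ and $d\ge2$, so that $\log_{1+\delta}d=\Omega(1/\delta)$. This settles the case of constant $c$. For $c\ge2$ growing with $n$, run the algorithm with $\min(c,\sqrt{\ln n})$ in place of $c$. This changes $n^{1/c^2}$ by a factor of at most $e$. It also bounds the factor $\sqrt c$ by $\ln^{1/4}n$, which is absorbed by $\log^{(1-1/c^2)/2}n$.

## 5 Additional observations

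The proof of Theorem 3.1 uses little about the normal distribution. It works for any independent random rows $a$ such that $|a\cdot x|$ is distributed as $|x|_2Y$. Here $Y$ is one fixed positive variable with a continuous distribution and a log-concave tail.

This generality costs a constant factor in the exponent. For normal variables and large $t$, the true exponent in Lemma 3.1 approaches $c^2$ rather than $c$. The loss does not affect the $O(1/\epsilon)$ in the theorem, but it matters for a side result of [Ind03]. For fixed $\alpha>0$, taking $k=1$ and $N_1=N_2=n^2$ in Theorem 3.1 embeds $n$ Euclidean points into $l_\infty$ with dimension $\tilde O(n^\alpha)$ and distortion $1+2/\alpha$. The sharper tail estimates of [Ind03] give $\sqrt{1+2/\alpha}$. We have not reproved that refinement, nor the streaming algorithm of that paper.
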